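\documentclass[11pt]{elsart}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\res}[1]{\langle #1\rangle}
\newenvironment{proof}[1][Proof]
  {\par\noindent\textbf{#1.}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Stabilizing Delays and Hilbert's Tenth Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The {\em stability region} of a linear {\em delay-differential equation} (DDE) is the set of all nonnegative delays for which it is exponentially stable. We prove that for retarded DDEs with two independent constant delays and integer matrices of a fixed, sufficiently large dimension, no algorithm can decide whether this region is empty. No algorithm can decide whether it is connected either, even if the delay-free equation is stable. The proof turns an arbitrary system of quadratic Diophantine equations into a two-delay DDE whose islands of stability are labelled by the integer solutions.

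Two delays is the exact threshold. For rational matrices and a single delay, or commensurate delays with given ratios, the existence of a stabilizing delay is decidable. For any number of delays we also give an explicit box in delay space which meets every component of the stability region on which the stability radius reaches a prescribed positive value.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A delay can destroy stability, but it can also create it. An unstable oscillator may become stable when its feedback is delayed by a suitable amount, and it may lose and regain stability many times as the delay grows \cite{CookeGrossman}. It is therefore natural to regard the delays as parameters and to ask which values, if any, make a given system stable. We study this question for the {\em delay-differential equation} (DDE)
\begin{equation}\label{eq:dde}
 \dot x(t)=A_0x(t)+\sum_{k=1}^m A_kx(t-h_k),
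\end{equation}
where the matrices $A_k\in\RR^{n\times n}$ are given and the constant delays $h=(h_1,\ldots,h_m)$ range over $\RR_+^m$, $\RR_+=[0,\infty)$.

The {\em eigenvalues} of \eqref{eq:dde} are the solutions of the {\em characteristic equation}
\begin{equation}\label{eq:char}
 \det\MM_h(s)=0,\qquad \MM_h(s):=-sI+A_0+\sum_{k=1}^mA_ke^{-h_ks}.
\end{equation}
The {\em stability region} $S\subseteq\RR_+^m$ consists of those $h$ for which all eigenvalues have negative real part, which is equivalent to exponential stability. We call $h$ {\em critical} if some eigenvalue lies on the imaginary axis. We use the standard facts that $S$ is open in $\RR_+^m$, and that the number of eigenvalues in the right half-plane is constant on every connected set without critical points \cite{HaleLunel,MichielsBook}.

The usual way to find $S$ is to compute the critical delays and to test one point in each of the cells they cut out. Jarlebring \cite{Jarlebring} parameterized all critical delays of \eqref{eq:dde} in the form
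\begin{equation}\label{eq:branches}
 h_k=\frac{\varphi_k+2p_k\pi}{\omega},\qquad p_k\in\ZZ,\quad k=1,\ldots,m.
\end{equation}
Here $\varphi_1,\ldots,\varphi_{m-1}\in[-\pi,\pi]$ are free, and $\varphi_m$ and $\omega$ are obtained from a quadratic eigenvalue problem. Thus the frequency and the phases are governed by algebraic equations. The integers $p_k$ appear harmless, and in computations they are cut off at some $p_{max}$ which covers the delays to be plotted. This leaves open how many branches must be drawn before one knows that no stable cell has been missed.

We show that no algorithm can tell. In Sections~\ref{sect:main} and~\ref{sect:free} we prove that the stability regions of two-delay DDEs can encode the integer solutions of arbitrary polynomial equations. It follows that, for $m\ge2$ and every sufficiently large fixed $n$, it is undecidable whether a DDE with integer matrices has stabilizing delays. In Section~\ref{sect:comm} we show that this question is decidable for commensurate delays with given ratios, and in particular for $m=1$. In Section~\ref{sect:comp} we give a value of $p_{max}$ which suffices when a positive stability radius is prescribed.

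Earlier work on $S$ falls roughly into two groups. The first describes its boundary. The scalar equation with two delays was treated by Hale and Huang \cite{HaleHuang}, two-delay equations without cross terms by Gu, Niculescu and Chen \cite{GuNiculescuChen}, and third order systems by Sipahi and Olgac \cite{SipahiOlgac}. Methods which work with the matrices include the pencil of Chen, Gu and Nett \cite{ChenGuNett} for commensurate delays, the method of \cite{Jarlebring}, their common description by two-parameter eigenvalue problems \cite{JarlebringHochstenbach}, and a recent contour method \cite{GrafTownsend}. Stability along whole rays of delay space is studied by Michiels and Niculescu \cite{MichielsNiculescu}.

The second group asks whether the DDE is stable for {\em all} delays, or for all delays in a box. Toker and \"Ozbay \cite{TokerOzbay} proved that these problems are NP-hard when the number of delays is part of the input. This is the closest earlier lower bound known to us. Stability for all delays is nevertheless decidable. Yanchuk, Wolfrum, Pereira and Turaev \cite[Theorem~2]{Yanchuk} characterize it by semialgebraic conditions on the matrices, and Tarski's decision procedure \cite{Tarski} applies to these. So $S=\RR_+^2$ can be decided, whereas $S=\emptyset$, by our result, cannot.

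Undecidable stability problems are known for nonlinear and for switched systems; see the survey \cite{BlondelTsitsiklis} and the recent papers \cite{Korda,Shevchenko}. The equation \eqref{eq:dde} is linear and time-invariant, and our problem has just two real unknowns. The idea of using trigonometric functions to carry Diophantine problems into real analysis is due to Richardson \cite{Richardson}; see also Laczkovich \cite{Laczkovich}. Their constructions add, multiply and compose sines of different arguments. These operations are not directly available here, because an imaginary eigenvalue involves only one phase for each delay. Lemma~\ref{lem:arith} below is designed to do without them.

\section{Results}

We begin with an example which shows the mechanism and which is needed later. The main theorem is stated in Section~\ref{sect:main} and proved in Section~\ref{sect:free}. The last two subsections contain the positive results.

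We call a function of $s$ {\em stable} if it has no zero with $\re s\ge0$. All functions considered are real on the real axis, so it is enough to look for zeros in the closed first quadrant. For $y\in\RR$ we let $\res y\in[-\frac12,\frac12)$ be the residue of $y$ modulo $1$, and we put $\|y\|=|\res y|$. The sign $\equiv$ between real numbers denotes congruence modulo $1$. The spectral norm of a matrix is written $\|\cdot\|_2$.

\subsection{Motivation}\label{sect:motivation}

\begin{exmp}[An oscillator which tests a phase]\label{ex:osc}
Consider
\[
 F(s)=s^2+\omega^2+\varepsilon s(\sigma e^{-hs}-c),
\]
where $\omega\in\{1,2\}$, $\sigma=\pm1$, $0\le c\le1$, $0\le h\le5$ and $\varepsilon>0$ is small. In the closed first quadrant $|s+i\omega|\ge|s|$, so any zero there satisfies $|s-i\omega|\le2\varepsilon$. On this disc
\[
 F(s)/s=s+\omega^2/s+\varepsilon\bigl(\sigma e^{-i\omega h}-c+O(\varepsilon)\bigr),
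\]
and on its boundary $|s+\omega^2/s|=4\varepsilon+O(\varepsilon^2)$. By Rouch\'e's theorem the disc contains exactly one zero $s_0$. Taking real parts gives
\[
 \bigl(1+\omega^2/|s_0|^2\bigr)\re s_0=-\varepsilon\bigl(\sigma\cos\omega h-c+O(\varepsilon)\bigr).
\]
Hence there is an absolute constant $C$ such that, for small $\varepsilon$, $F$ is stable if $\sigma\cos\omega h-c>C\varepsilon$ and unstable if $\sigma\cos\omega h-c<-C\varepsilon$.
\end{exmp}

With $\sigma=1$ and $c$ close to $1$, the oscillator tests whether $\omega h/2\pi$ is close to an integer. A block diagonal DDE performs several such tests at once. We will use the second delay to tune the oscillators. It supplies a small parameter $\tau$, of the order of $(h_2-\pi)^2$, on which the frequencies, gains and thresholds depend polynomially. If a frequency is $1+\tau^Mg(\tau)$, and $h_1/2\pi$ is an integer equal to $\tau^{-M}$, then the oscillator tests whether $\|g(\tau)\|$ is small. Here $g$ may be any Laurent polynomial with rational coefficients.

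It remains to do arithmetic with such tests. Suppose that the first few powers of a large number $X$ are all close to integers. Then, roughly speaking,
\[
 X=q+\frac{b_2}{q}+\frac{b_3}{q^2}+\cdots
\]
with an integer $q$ and digits $b_j$ that are much smaller than $q$. One real number can therefore store many unknowns. Products of the digits appear in the powers of $X$, and sufficiently sharp tests can read them off.

\subsection{Main results}\label{sect:main}

Let $Q=(Q_1,\ldots,Q_r)$ be polynomials in $\ZZ[u_1,\ldots,u_\nu]$ of degree at most two, and let
\[
 Z(Q)=\{u\in\ZZ^\nu:\ Q_1(u)=\cdots=Q_r(u)=0\}.
\]

\begin{thm}\label{thm:main}
From $Q$ one can compute matrices $A_0,A_1,A_2\in\QQ^{n\times n}$, with $n$ depending only on $\nu$ and $r$, whose stability region has the form
\[
 S=\bigl(\RR_+\times[0,\eta_0)\bigr)\cup S',\qquad 0<\eta_0<1,\quad S'\subseteq\RR_+\times(3,4).
\]
Every connected component of $S'$ is bounded. Each component can be labelled by a solution $u\in Z(Q)$ in such a way that $\max_a|u_a|\le h_1$ on the component and every solution labels infinitely many components. In particular, $S'=\emptyset$ if and only if $Z(Q)=\emptyset$.

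One can also compute rational matrices of dimension $n+2$ whose stability region is exactly $S'$.
\end{thm}

\begin{cor}\label{cor:undec}
There is an $n_0$ such that for all fixed $n\ge n_0$ and $m\ge2$, none of the following properties of $A_0,\ldots,A_m\in\ZZ^{n\times n}$ is decidable:
\begin{enumerate}
\item[(a)] $S$ is nonempty;
\item[(b)] $S$ is bounded;
\item[(c)] $S$ is connected;
\item[(d)] $S$ has finitely many components.
\end{enumerate}
Properties (c) and (d) remain undecidable for DDEs which are stable at $h=0$. Moreover, there is no computable function $H$ of the matrices such that every nonempty $S$ meets $[0,H]^m$.
\end{cor}

\begin{proof}
By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Matiyasevich}, there is an integer polynomial $P(b,v_1,\ldots,v_l)$ such that no algorithm decides, given $b\in\NN$, whether $P(b,\cdot)$ has an integer zero. Introduce one new unknown for $b$, and one for each sum and product formed in evaluating $P$. This turns $P(b,\cdot)=0$ into a system $Q$ of degree at most two, with $\nu$ and $r$ independent of $b$.

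The first DDE of Theorem~\ref{thm:main} is stable at $h=0$. Its stability region is connected if $Z(Q)=\emptyset$ and has infinitely many components otherwise. The region of the second DDE is empty if $Z(Q)=\emptyset$ and unbounded otherwise. A computable $H$ for the second DDE would bound some solution of $Q=0$ whenever there is one, and a finite search would then decide solvability.

Multiplying all matrices by a common denominator makes them integral and divides the delays by the same number. To increase $n$ we add equations $\dot x=-x$, and to increase $m$ we add zero matrices.
\end{proof}

\subsection{Free delays}\label{sect:free}

We now prove Theorem~\ref{thm:main}. Throughout this subsection $\tau>0$ is a small variable. Unless stated otherwise, the constants in $O(\cdot)$ and the thresholds meant by ``$\tau$ is small'' depend only on $Q$, and never on the delays. They all arise from bounding finitely many explicit polynomials and Taylor remainders, so they can be computed from $Q$.

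\subsubsection{Diophantine equations as conditions on one real number}

Put
\[
 e_a=2^{\nu+3}+2^a,\qquad E=\{e_1,\ldots,e_\nu\},\qquad N=2e_\nu,\qquad D=2\cdot N!.
\]
The numbers $e_a$ are even, the sums $e_a+e_b$ with $a\le b$ are distinct, and
\begin{equation}\label{eq:gaps}
 e_\nu\le2e_1-18,\qquad N\le3e_1-18.
\end{equation}
Let $X=\tau^{-4}$ and $y_k=X^k/(2k)$. If $Q_j=c_0+\sum_ac_au_a+\sum_{a\le b}c_{ab}u_au_b$, we define
\[
 G_j=2c_0X^{-2}+2\sum_ac_ay_{e_a-2}-2\sum_ac_{aa}y_{2e_a-2}-\sum_{a<b}c_{ab}y_{e_a+e_b-2}.
\]
We impose the following conditions on $\tau$:
\begin{align}
 \|X/D\|&\le\tau^5,\label{eq:A}\\
 \|y_k\|&\le\begin{cases}\tau^3,&k+1\in E,\\ \tau^5,&k+1\notin E,\end{cases}
 \qquad 2\le k\le N-1,\label{eq:B}\\
 \|G_j\|&\le\tau^9,\qquad 1\le j\le r.\label{eq:C}
\end{align}
Together they form a finite list
\begin{equation}\label{eq:list}
 \|g_j(\tau)\|\le\tau^{\kappa_j},\qquad \kappa_j\in\{3,5,9\},
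\end{equation}
where each $g_j$ is a Laurent polynomial with rational coefficients and with exponents between $-d$ and $d$, $d:=4N$.

\begin{lem}\label{lem:arith}
(i) If $\tau$ is small and satisfies \eqref{eq:list}, then there is a $u\in Z(Q)$ with
\begin{equation}\label{eq:decode}
 X\res{y_{e_a-1}}=u_a+O(\tau),\qquad a=1,\ldots,\nu.
\end{equation}
(ii) For every $u\in Z(Q)$ there is a sequence $\tau\to0$ along which \eqref{eq:decode} holds and $\|g_j(\tau)\|=O(\tau^{\kappa_j+1})$ for all $j$. Here the constants may depend on $u$.
\end{lem}

\begin{proof}
In both parts we write $X=q(1+2B)$, where $q$ is a multiple of $D$ and $B$ is small. Then $q$ is of order $\tau^{-4}$. For $k\le N$ the number $q^k/(2k)$ is an integer, and
\begin{equation}\label{eq:binom}
 y_k-\frac{q^k}{2k}=q^k\bigl(B+(k-1)B^2+O(|B|^3)\bigr).
\end{equation}

(i) Let $q$ be the multiple of $D$ nearest to $X$. By \eqref{eq:A}, $qB=O(\tau^5)$.

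{\em The size of $B$.} Let $2\le k\le e_1-1$ and suppose that $q^{k-1}B=O(\tau^5)$. Then the right-hand side of \eqref{eq:binom} is $O(\tau)$, so it equals $\res{y_k}$, and $|q^kB|\le2\|y_k\|$. By induction and \eqref{eq:B} we get $q^{e_1-1}B=O(\tau^3)$, that is,
\begin{equation}\label{eq:Bsize}
 B=O(\tau^{-1}q^{-e_1}).
\end{equation}
By \eqref{eq:gaps}, the remainder in \eqref{eq:binom} therefore contributes $O(q^{-4})$.

{\em The digits of $B$.} Let $\theta_k=\res{q^kB}$ for $1\le k\le2e_1-2$; note that $\theta_1=qB$. In this range $q^kB^2=O(\tau^6)$. Hence \eqref{eq:B} and \eqref{eq:binom} give $\theta_k=O(\tau^3)$ if $k+1\in E$, and $\theta_k=O(\tau^5)$ otherwise. The numbers
\[
 b_k=q\theta_{k-1}-\theta_k,\qquad 2\le k\le2e_1-2,
\]
are integers. If $k\notin E$, then $b_k=O(\tau)$, so $b_k=0$. We define $u_a=b_{e_a}$, which is $O(\tau^{-1})$, and we put
\begin{equation}\label{eq:U}
 U=\sum_au_aq^{-e_a},\qquad U^2=\sum_lp_lq^{-l}.
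\end{equation}
Here $p_{2e_a}=u_a^2$, $p_{e_a+e_b}=2u_au_b$ for $a<b$, and all other $p_l$ are zero.

The sum of the $b_kq^{-k}$ telescopes and gives $B=U+O(\tau^5q^{2-2e_1})$. With \eqref{eq:Bsize} this yields $B^2=U^2+O(q^{1-3e_1})$, and hence
\begin{equation}\label{eq:yk}
 y_k\equiv q^kB+(k-1)q^kU^2+O(q^{-4}),\qquad k\le N-1.
\end{equation}
For $k\le e_\nu$ the second term is $O(q^{-4})$ by \eqref{eq:gaps}. We also have $\theta_{e_a-1}=(u_a+\theta_{e_a})/q$ and $\theta_{e_a-2}=\theta_{e_a-1}/q$. Therefore
\begin{equation}\label{eq:linear}
 \res{y_{e_a-1}}=u_aq^{-1}+O(\tau^9),\qquad \res{y_{e_a-2}}=u_aq^{-2}+O(\tau^{13}).
\end{equation}
The first of these relations implies \eqref{eq:decode}.

{\em The products.} Let $k=e_a+e_b-2$. Multiply \eqref{eq:yk} by the integer $q$ and compare with \eqref{eq:yk} for $k+1$. Since $p_l=0$ for odd $l$, we obtain
\[
 q\res{y_k}\equiv\res{y_{k+1}}-q^{k+1}U^2+O(q^{-3})\equiv\res{y_{k+1}}-p_{k+2}q^{-1}+O(\tau^{10}).
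\]
By \eqref{eq:B}, both $\res{y_k}$ and $\res{y_{k+1}}$ are $O(\tau^5)$. So the first and the last expression are both $O(\tau)$, and they are equal and not only congruent. Thus
\begin{equation}\label{eq:product}
 \res{y_{e_a+e_b-2}}=-p_{e_a+e_b}\,q^{-2}+O(\tau^9).
\end{equation}
The $y_k$ enter $G_j$ with integer coefficients, and $X^{-2}=q^{-2}+O(\tau^9)$. So \eqref{eq:linear} and \eqref{eq:product} give
\[
 G_j\equiv2Q_j(u)q^{-2}+O(\tau^9).
\]
The right-hand side is $O(\tau^6)$, so it equals $\res{G_j}$. Now \eqref{eq:C} shows that the integer $Q_j(u)$ is $O(\tau)$. Hence it is zero.

(ii) Let $q\to\infty$ through multiples of $D$. Define $U$ and $p_l$ from $u$ as in \eqref{eq:U}, and define $\tau$ through
\[
 B=U-\sum_l(l-2)p_lq^{-l}.
\]
Then $B=O(q^{-e_1})$ and $B^2=U^2+O(q^{-3e_1})$. Thus $\|X/D\|=O(q^{-2})$, and \eqref{eq:binom} becomes
\[
 y_k\equiv\sum_au_aq^{k-e_a}+\sum_l(k+1-l)p_lq^{k-l}+O(q^{-4}).
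\]
Terms with nonnegative powers of $q$ are integers, and the second sum has no term in $q^{-1}$. Hence $\res{y_{e_a-1}}=u_aq^{-1}+O(q^{-2})$, while $\|y_k\|=O(q^{-2})$ if $k+1\notin E$. In the same way
\[
 y_{e_a-2}\equiv u_aq^{-2}+O(q^{-3}),\qquad y_{e_a+e_b-2}\equiv-p_{e_a+e_b}\,q^{-2}+O(q^{-3}).
\]
So $G_j\equiv2Q_j(u)q^{-2}+O(q^{-3})=O(q^{-3})$. All the claims follow, since $q^{-1}=O(\tau^4)$.
\end{proof}

\subsubsection{The conditions as stability tests}

We fix the constants
\begin{gather*}
 \kappa_0=d+10,\qquad J=2\kappa_0+1,\qquad M=2d+2J+1,\\
 K=M-d,\qquad L=4M,\qquad \gamma=\frac1{20L}.
\end{gather*}
They satisfy $2K-1=M+2J\le2M$ and $K-1\ge J$. With a rational $\delta>0$ to be chosen below, we define the functions
\begin{gather*}
 f(s)=\frac{2s}{(s+1)^2},\qquad \zeta_k(s)=f(s)e^{-h_ks},\qquad w=\frac{1+\zeta_2}{2},\\
 T=-\delta\,(w+w^2+\cdots+w^L)^2.
\end{gather*}
The filter $f$ will allow us to realize powers of $\zeta_k$ without using multiples of the delays. We have $1-f=(s^2+1)/(s+1)^2$, and for $\re s\ge0$
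\begin{equation}\label{eq:filter}
 |f|\le1,\qquad|\zeta_k|\le1,\qquad|w|\le1,\qquad|f-1|\le2|s-i|.
\end{equation}

For $3\le h_2\le4$ we tie the variable $\tau$ to the second delay by
\begin{equation}\label{eq:tau}
 \tau=\delta\cot^2(h_2/2).
\end{equation}
At $s=i$ we have $|w|=|\cos(h_2/2)|\le(\tau/\delta)^{1/2}$ and $w/(1-w)=-i\cot(h_2/2)$, so that $T=\tau(1-w^L)^2$ there. The functions $f$, $w$ and $T$ do not involve $h_1$ and have bounded derivatives near $i$. Hence, for small $\tau$ and $s=i+O(\tau^K)$,
\begin{equation}\label{eq:local}
 f=1+O(\tau^K),\qquad w^L=O(\tau^{2M}),\qquad T=\tau+O(\tau^K).
\end{equation}

We use two kinds of {\em blocks}. The {\em cutoff block} is
\[
 F_0=s^2+1+\gamma sw^L+\tfrac14sT^M\zeta_1.
\]
Given a Laurent polynomial $g$ with exponents between $-d$ and $d$, let $\omega_g$ be the polynomial $\omega_g(\tau)=1+\tau^Mg(\tau)$. The {\em test block} belonging to $g$, a sign $\sigma$ and a polynomial $\psi$ is
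\[
 F_{g,\sigma,\psi}=s^2+\omega_g(T)^2+\gamma sw^L+sT^{M+J}\bigl(\sigma\zeta_1+\psi(T)\bigr).
\]
We take one test block for each of the following triples $(g,\sigma,\psi)$:
\begin{align}
 &(0,\ 1,\ \tau^{2\kappa_0}-1),\qquad(1,\ 1,\ \tau^{2\kappa_0}-1),\label{eq:T1}\\
 &(0.01,\ -1,\ 0.999),\qquad(0.01,\ 1,\ -0.995),\label{eq:T2}\\
 &(g_j,\ 1,\ \tau^{2\kappa_j}-1)\quad\text{for each condition in \eqref{eq:list}}.\label{eq:T3}
\end{align}

Every block has the form
\begin{equation}\label{eq:general}
 F=s^2+1+\gamma sw^L+T^\mu\bigl(\alpha(T)+s\beta(\zeta_1,T)\bigr),
\end{equation}
with $\mu=M$ for the cutoff block and $\mu=K$ for the test blocks. The polynomials $\alpha$ and $\beta$ have rational coefficients which do not depend on $\delta$. Let $C_*\ge1$ be an integer which bounds the sum of the moduli of the coefficients of each of them, and set $\delta=\gamma/(10C_*L^2)$. Then $|T|\le\gamma|w|^2/(10C_*)\le1$ for $\re s\ge0$, and
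\begin{equation}\label{eq:smallgain}
 |T^\mu(\alpha+s\beta)|\le\frac\gamma{10}|w|^{2\mu}(1+|s|),\qquad\re s\ge0.
\end{equation}

The first lemma holds for all $h_1$. It shows that instability can only occur near $s=\pm i$.

\begin{lem}\label{lem:local}
Let $F$ be a block and $h_1\ge0$. If $0\le h_2\le\gamma$, then $F$ is stable. If $3\le h_2\le4$, then every zero of $F$ in the closed first quadrant satisfies $s=i+O(\tau^\mu)$. If $h_2=\pi$, then $F(i)=0$.
\end{lem}

\begin{proof}
Let $h_2\le4$ and let $s$ be a zero in the closed first quadrant. There $|s+i|\ge(1+|s|)/2$. Since $2\mu\le L$, it follows from \eqref{eq:general} and \eqref{eq:smallgain} that
\begin{equation}\label{eq:near}
 |s-i|\le3\gamma|w(s)|^{2\mu}\le3\gamma.
\end{equation}
In particular $\frac12\le|s|\le2$.

If $h_2\le\gamma$, then \eqref{eq:filter} gives $|w-1|\le|s-i|+h_2\le4\gamma$, so $|w^L-1|\le\frac15$. As $\re(s+1/s)\ge0$, we get
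\[
 \re\frac{F(s)}s\ge\frac45\gamma-\frac3{10}\gamma>0,
\]
which is a contradiction.

If $3\le h_2\le4$, then \eqref{eq:filter} and \eqref{eq:near} give
\[
 |w(s)-w(i)|\le3|s-i|\le9\gamma|w(s)|\le\tfrac12|w(s)|.
\]
Thus $|w(s)|\le2|w(i)|=O(\tau^{1/2})$, and we insert this in \eqref{eq:near}. Finally, for $h_2=\pi$ we have $w(i)=T(i)=0$.
\end{proof}

The cutoff block keeps $h_1$ in the range where the test blocks can be analyzed by perturbation.

\begin{lem}\label{lem:cutoff}
Let $3\le h_2\le4$ and let $\tau>0$ be small. If $F_0$ is stable, then $h_1\tau^M<200$. If $\tau^{-M}$ is an integer and $h_1=2\pi\tau^{-M}$, then $F_0$ is stable.
\end{lem}

\begin{proof}
Put $s=i+\tau^Mv$ and $\Lambda=h_1\tau^M$. For $v=O(1)$, \eqref{eq:local} gives
\begin{equation}\label{eq:scaled}
 \frac{F_0(s)}{s\tau^M}=2v+O(\tau)+\tfrac14\bigl(1+O(\tau)\bigr)e^{-ih_1}e^{-\Lambda v},
\end{equation}
where the two $O$-terms are continuous in $v$ and independent of $h_1$.

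Suppose that $\Lambda\ge200$, and consider the rectangle
\[
 \Omega=\{v:\ 0\le\re v\le\tfrac1{20},\ \tfrac1{40}\le\im v\le\tfrac3{40}\}.
\]
On $\Omega$ we have $\frac15\le8|v|\le\frac34$. There the equation $F_0=0$ can be written as
\[
 e^{\Lambda v}=-e^{-ih_1}e^{\phi(v)},\qquad\phi(v)=-\log(8v)+O(\tau),
\]
with the principal logarithm and a continuous $\phi$. For small $\tau$ we have $0<\re\phi<2$ and $|\im\phi|<1.6$. Choose $\chi\in\RR$ with $e^{i\chi}=-e^{-ih_1}$ and $|\chi-\Lambda/20|\le\pi$. Since $2/\Lambda<\frac1{20}$ and $(1.6+\pi)/\Lambda<\frac1{40}$, the map $v\mapsto(\phi(v)+i\chi)/\Lambda$ sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point. This is a zero of $F_0$ with $\re s>0$.

Now let $\tau^{-M}\in\ZZ$ and $h_1=2\pi\tau^{-M}$, and suppose that $F_0$ has a zero in the closed first quadrant. Then $\re v\ge0$, and $v=O(1)$ by Lemma~\ref{lem:local}. By \eqref{eq:scaled}, $8v+e^{-2\pi v}=O(\tau)$. Hence $|v|\le\frac18+O(\tau)$ and $|2\pi v|<1$. But then $\re(8v+e^{-2\pi v})\ge e^{-1}\cos1$, which is impossible for small $\tau$.
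\end{proof}

In this range the test blocks behave like the oscillator of Example~\ref{ex:osc}.

\begin{lem}\label{lem:test}
There is a constant $C$, computable from $Q$, with the following property. Let $3\le h_2\le4$, let $\tau>0$ be small and let $h_1\tau^M\le200$. For a triple from \eqref{eq:T1}--\eqref{eq:T3}, put
\[
 \Theta=\sigma\cos\bigl(\omega_g(\tau)h_1\bigr)+\psi(\tau).
\]
Then $F_{g,\sigma,\psi}$ is stable if $\Theta>C\tau^J$ and unstable if $\Theta<-C\tau^J$.
\end{lem}

\begin{proof}
Write $F=F_{g,\sigma,\psi}$ and $\omega=\omega_g(\tau)$. The polynomial $\omega_g-1$ vanishes to order at least $K$ at the origin. For $s=i+O(\tau^K)$, \eqref{eq:local} therefore gives
\[
 \omega_g(T)=\omega+O(\tau^{2K-1})=\omega+O(\tau^{M+2J}).
\]
If in addition $|e^{-h_1s}|\le2$, it follows that
\begin{equation}\label{eq:expansion}
 \frac{F(s)}s=s+\frac{\omega^2}s+\tau^{M+J}\bigl(\sigma e^{-h_1s}+\psi(\tau)+O(\tau^J)\bigr).
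\end{equation}
Here $s+\omega^2/s=(s-i\omega)(2+O(\tau))$ and $|\psi(\tau)|\le1$.

By Lemma~\ref{lem:local}, \eqref{eq:expansion} applies at every zero in the closed first quadrant. It shows that these zeros lie in the disc $|s-i\omega|\le2\tau^{M+J}$. On the whole disc $e^{-h_1s}=e^{-i\omega h_1}+O(\tau^J)$, because $h_1\le200\tau^{-M}$. So \eqref{eq:expansion} is valid on the disc, and by Rouch\'e's theorem the disc contains exactly one zero $s_0$. Thus $F$ is stable if and only if $\re s_0<0$. The real part of \eqref{eq:expansion} at $s_0$ gives
\[
 \bigl(1+\omega^2/|s_0|^2\bigr)\re s_0=-\tau^{M+J}\bigl(\Theta+O(\tau^J)\bigr),
\]
and the lemma follows.
\end{proof}

\begin{lem}\label{lem:all}
Let $3\le h_2\le4$ and let $\tau>0$ be small.

(i) If all blocks are stable, then \eqref{eq:list} holds, $\|h_1/2\pi\|\le\frac14$ and $h_1\ge\tau^{-M}$.

(ii) If $\tau^{-M}\in\ZZ$, $h_1=2\pi\tau^{-M}$ and $\|g_j(\tau)\|\le\tau^{\kappa_j}/10$ for all $j$, then all blocks are stable.
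\end{lem}

\begin{proof}
Put $\ell=h_1/2\pi$ and $\lambda=\ell\tau^M$, so that $\omega_g(\tau)h_1=2\pi(\ell+\lambda g(\tau))$. We use the inequalities
\begin{equation}\label{eq:cos}
 8\|y\|^2\le1-\cos2\pi y\le20\|y\|^2.
\end{equation}

(i) By Lemma~\ref{lem:cutoff} we have $\lambda<32$, and Lemma~\ref{lem:test} applies. For a triple $(g,1,\tau^{2\kappa}-1)$ with $\kappa\le\kappa_0$ it gives $8\|\ell+\lambda g\|^2\le\tau^{2\kappa}+C\tau^J$, and so
\begin{equation}\label{eq:phase}
 \|\ell+\lambda g(\tau)\|\le\tau^\kappa/2.
\end{equation}
From the triples \eqref{eq:T1} we conclude that $\|\ell\|\le\tau^{\kappa_0}/2$, and that $|\lambda-p|\le\tau^{\kappa_0}$ for an integer $p$ with $0\le p\le32$. The triples \eqref{eq:T2} then give
\[
 0.995-O(\tau)\le\cos(2\pi p/100)\le0.999+O(\tau).
\]
This cosine is decreasing for $0\le p\le32$. Its values at $p=0,1,2$ are $1$, $0.9980\ldots$ and $0.9921\ldots$. Hence $p=1$, and in particular $h_1\ge\tau^{-M}$. Finally, \eqref{eq:phase} for the triples \eqref{eq:T3} yields
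\[
 \|g_j\|\le\|\ell+\lambda g_j\|+\|\ell\|+|\lambda-1|\,|g_j|\le\tau^{\kappa_j}/2+O(\tau^{\kappa_0-d})\le\tau^{\kappa_j},
\]
since $\kappa_0-d=10>\kappa_j$.

(ii) The cutoff block is stable by Lemma~\ref{lem:cutoff}. We have $\ell\in\ZZ$ and $\lambda=1$. Hence $\Theta=\tau^{2\kappa_0}$ for \eqref{eq:T1}, $\Theta$ is a positive constant for \eqref{eq:T2}, and $\Theta\ge\frac45\tau^{2\kappa_j}$ for \eqref{eq:T3} by \eqref{eq:cos}. In each case $\Theta>C\tau^J$.
\end{proof}

\subsubsection{Construction of the matrices}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute a rational $\tau_0\in(0,\frac12)$ such that Lemmas~\ref{lem:arith}(i) and~\ref{lem:all} hold for $0<\tau\le\tau_0$, with an error of at most $\frac14$ in \eqref{eq:decode}. Put $\eta=\min(\gamma,\tau_0)$. By \eqref{eq:tau}, $|h_2-\pi|\le\eta$ implies $\tau\le\tau_0$.

{\em Restricting the second delay.} Choose a rational $c$ with $\cos2\eta<c<1$, and define
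\begin{align*}
 W_1&=s+\tfrac13e^{-h_2s},\\
 W_2&=s^2+4+\varepsilon s(e^{-h_2s}-c),\\
 W_3&=s^2+1-\varepsilon se^{-h_2s}.
\end{align*}
It is classical that $s+be^{-hs}$ with $b>0$ is stable exactly when $bh<\pi/2$ \cite{HaleLunel}. So $W_1$ is stable exactly for $h_2<3\pi/2$. By Example~\ref{ex:osc} we can compute a rational $\varepsilon\in(0,\frac12)$ with the following properties:
\begin{itemize}
\item $W_2$ is stable for $h_2=0$ and $h_2=\pi$, and unstable on $[\eta,\pi-\eta]\cup[\pi+\eta,3\pi/2]$;
\item $W_3$ is unstable on $[0,\eta]$ and stable on $[\pi-\eta,\pi+\eta]$.
\end{itemize}
If $W_2(i\omega)=0$ with $\omega\ge0$ and $h_2\le\eta$, then $|\omega-2|\le2\varepsilon$ and
\[
 \omega h_2=\arccos c,\qquad \omega-4/\omega=\varepsilon\sqrt{1-c^2}.
\]
These equations determine $\omega$ and $h_2$. Thus $W_2$ has exactly one critical delay $\eta_0$ in $[0,\eta]$. It is positive, and the stable part of $[0,\eta]$ is $[0,\eta_0)$.

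{\em Realization.} Each block can be written as
\[
 F=s^2+s\sum_{j,k}P_{jk}\zeta_1^j\zeta_2^k+\sum_{j,k}R_{jk}\zeta_1^j\zeta_2^k=:s^2+sP+R
\]
with rational coefficients. We let the sums run over all $j,k\ge0$ with $j+k$ up to a bound that depends only on $d$. We take states $x_{00}$ and $v$, and two states $x_{jk}$, $\tilde x_{jk}$ for each of the other pairs $(j,k)$. The equations are
\begin{gather*}
 \dot x_{00}=v-\sum_{j,k}P_{jk}x_{jk},\qquad\dot v=-\sum_{j,k}R_{jk}x_{jk},\\
 \dot{\tilde x}_{jk}=x_{jk},\qquad
 \dot x_{jk}=-2x_{jk}-\tilde x_{jk}+
 \begin{cases}2x_{j-1,k}(t-h_1),&j\ge1,\\ 2x_{0,k-1}(t-h_2),&j=0.\end{cases}
\end{gather*}
This is a DDE of the form \eqref{eq:dde} with $m=2$. The equations in the second line form a block triangular system whose diagonal blocks have determinant $(s+1)^2$. In the Laplace domain they give $x_{jk}=\zeta_1^j\zeta_2^kx_{00}$. Taking the Schur complement, we see that the characteristic function is, up to sign, a power of $s+1$ times
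\[
 \det\begin{pmatrix}s+P&-1\\R&s\end{pmatrix}=F.
\]
The functions $W_2$ and $W_3$ are $2\times2$ determinants of the same shape, with entries affine in $e^{-h_2s}$. So they are characteristic functions of two-dimensional DDEs, and $W_1$ belongs to a scalar DDE.

Let $A_0,A_1,A_2$ be the direct sums of the matrices obtained from all the blocks, from $W_1$ and from $W_2$. The number of blocks and their dimensions depend only on $\nu$ and $r$.

{\em The stability region.} The DDE is stable exactly when $W_1$, $W_2$ and all blocks are stable. By Lemma~\ref{lem:local} and the choice of $W_1$ and $W_2$,
\[
 S=\bigl(\RR_+\times[0,\eta_0)\bigr)\cup S',\qquad S'\subseteq\{h:\ 0<|h_2-\pi|<\eta\}.
\]
Adding the two-dimensional DDE of $W_3$ removes the strip and leaves $S'$.

Let $h\in S'$. By Lemma~\ref{lem:all}(i), $\|h_1/2\pi\|\le\frac14$, so the component of $h$ is bounded. By the same lemma and Lemma~\ref{lem:arith}(i), there is a $u\in Z(Q)$ with
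\[
 \bigl|X\res{y_{e_a-1}}-u_a\bigr|\le\tfrac14,\qquad a=1,\ldots,\nu.
\]
The functions $X\res{y_{e_a-1}}$ are continuous on $S'$, because $\|y_{e_a-1}\|<\frac12$ there. So $u$ is constant on each component, and we take it as the label. It satisfies $|u_a|\le X\le\tau^{-M}\le h_1$.

Conversely, let $u\in Z(Q)$ and take the sequence from Lemma~\ref{lem:arith}(ii). Replace each $\tau$ by
\[
 \lceil\tau^{-M}\rceil^{-1/M}=\tau\bigl(1+O(\tau^M)\bigr).
\]
This changes each $g_j$ by $O(\tau^{M-d})$. Since $M-d>10$, the conclusions of Lemma~\ref{lem:arith}(ii) remain true, and now $\tau^{-M}$ is an integer. Put $h_1=2\pi\tau^{-M}$ and determine $h_2\in(\pi,4)$ from \eqref{eq:tau}. Far enough along the sequence, all blocks are stable by Lemma~\ref{lem:all}(ii), and $W_1$ and $W_2$ are stable because $h_2\to\pi$. We obtain points of $S'$ with label $u$ and $h_1\to\infty$. Since the components are bounded, these points lie in infinitely many of them.
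\end{proof}

\subsection{Commensurate delays}\label{sect:comm}

For commensurate delays the critical values can be found from a polynomial eigenvalue problem \cite{ChenGuNett,Jarlebring}, and the stable intervals are traditionally obtained by counting crossings \cite{CookeGrossman,OlgacSipahi}. The next theorem completes this classical approach to a decision procedure which needs no assumption on the crossings. It shows that the condition $m\ge2$ in Corollary~\ref{cor:undec}(a) is sharp.

\begin{thm}\label{thm:comm}
Given $A_0,\ldots,A_m\in\QQ^{n\times n}$ and positive integers $n_1,\ldots,n_m$, one can decide whether $(n_1h,\ldots,n_mh)\in S$ for some $h\ge0$.
\end{thm}

\begin{proof}
We use freely that first order statements about polynomial equations and inequalities over $\RR$ with rational coefficients are decidable \cite{Tarski}. Let $\Delta(s,z)$ be the square-free part of $\det(sI-A_0-\sum_kA_kz^{n_k})$, normalized to be monic in $s$. The eigenvalues are the zeros of $\Delta(s,e^{-hs})$. The answer is no if $\Delta(0,1)=0$, or if $\Delta(s_0,\cdot)$ vanishes identically for some $s_0$ with $\re s_0\ge0$. We exclude these cases.

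{\em Listing the critical delays.} The polynomials $\Delta(s,z)$ and $\Delta(-s,1/z)$ are coprime in $\CC(z)[s]$. Indeed, by Gauss's lemma a monic common factor has coefficients in $\CC[z]\cap\CC[1/z]=\CC$. If it had a zero $s_0$, then both $\Delta(s_0,\cdot)$ and $\Delta(-s_0,\cdot)$ would vanish identically. So their resultant with respect to $s$ is not zero. This resultant vanishes at $z$ whenever $\Delta(i\omega,z)=0$ with $\omega\in\RR$ and $|z|=1$. Hence there are finitely many such pairs $(\omega,z)$. They are algebraic and can be computed. The critical delays are the nonnegative numbers $(-\Arg z+2p\pi)/\omega$ with $\omega\ne0$ and $p\in\ZZ$. Such a number is zero only if $z=1$ and $p=0$.

We can test whether two positive critical delays $h$ and $h'$, belonging to $(\omega,z)$ and $(\omega',z')$, are equal. By the Gelfond--Schneider theorem \cite{Baker}, a quotient of nonzero logarithms of algebraic numbers is rational or transcendental. Since $-i\omega h$ and $-i\omega'h'$ are such logarithms, $h=h'$ requires that $\omega/\omega'=a/b$ with coprime integers $a,b$, and that $z^b=z'^a$. These conditions can be checked. When they hold, $b\omega(h-h')\in2\pi\ZZ$, and a numerical approximation settles whether $h=h'$.

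We can therefore list the critical delays in increasing order. The stabilizing delays form a union of gaps in this list. A gap is tested by applying the argument principle at one rational delay in it. The count terminates, because for this delay no eigenvalue is on the imaginary axis. So it suffices either to answer the question directly or to compute an $H$ such that all $h\ge H$ are unstable.

{\em Case 1: $\Delta(i\omega,z)=0$ for some $\omega\in\RR$ and $|z|<1$.} Such a zero persists under small changes of $\omega$, since $\Delta(i\omega,\cdot)$ is not identically zero. For all but finitely many $\omega$, the zeros of $\Delta(i\omega,\cdot)$ are simple and nonzero. Hence there are a nondegenerate rectangle $\Omega=[0,\rho]+i[\omega_1,\omega_2]$ and a closed disc $V\subset\{0<|z|<1\}$, both with rational data, such that $\Delta(s,\cdot)$ has exactly one zero $z(s)$ in $V$ for each $s\in\Omega$. We can find $\Omega$ and $V$ by enumeration. The function $z(s)$ is continuous, as its graph is compact.

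Fix a branch of the logarithm on $V$ and compute a bound $C$ for its modulus. Let
\[
 h\ge H:=\max\{C/\rho,\ 2(C+\pi)/(\omega_2-\omega_1)\},
\]
and choose $p\in\ZZ$ with $2\pi p/h$ nearest to $(\omega_1+\omega_2)/2$. Then the map $s\mapsto(2\pi ip-\log z(s))/h$ sends $\Omega$ into itself. A fixed point is an eigenvalue with $\re s>0$.

{\em Case 2: there is no such zero.} Then the number of zeros of $\Delta(\cdot,z)$ in $\re s>0$ is the same for all $|z|<1$. If this number is zero, every noncritical $h>0$ is stabilizing, and the answer is yes. Otherwise $\Delta(\cdot,0)$ has a zero with $\re s>0$. On a small circle around it, $e^{-hs}\to0$ at a known rate as $h\to\infty$, and Rouch\'e's theorem provides $H$.
\end{proof}

\subsection{Notes on computation}\label{sect:comp}

By Corollary~\ref{cor:undec}, there is no way to compute a plotting window which always shows a stable point when one exists. We now show that this becomes possible if a margin of stability is prescribed. For $h\in S$, the {\em stability radius} with respect to complex perturbations of $A_0$ is
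\[
 \varrho(h)=\min_{\omega\in\RR}\sigma_{\min}\bigl(\MM_h(i\omega)\bigr),
\]
where $\sigma_{\min}$ denotes the smallest singular value. The proof below adapts the positive kernel argument of Bohr and Jessen \cite{BohrJessen} for Kronecker's theorem.

\begin{thm}\label{thm:box}
Let $\Gamma\ge\sum_{k=1}^m\|A_k\|_2$ and $0<\varepsilon\le\Gamma$. Choose an integer $N\ge1$ with
\[
 \Bigl(1-\frac{\varepsilon^2}{16\Gamma^2}\Bigr)^N<\frac1{2(2N+1)^m},
\]
and put $R=6(2N+1)^{m/2}/\varepsilon$ and $H=m!\,N^{m-1}R$. Then every $h\in S$ with $\varrho(h)\ge\varepsilon$ is joined to a point of $[0,H]^m$ by a line segment in $S$.
\end{thm}

\begin{proof}
Let $\mathcal K$ be the set of $k\in\ZZ^m$ with $\max_j|k_j|\le N$ and $|k\cdot h|\le R$. Let
\[
 \Pi=\{h'\in\RR_+^m:\ k\cdot h'=k\cdot h\ \text{for all }k\in\mathcal K\}.
\]
We first show that $\Pi$ contains no critical point. Write
\[
 \Phi(\theta)=\prod_{j=1}^m\cos^{2N}(\theta_j/2)=\sum_{\max_j|k_j|\le N}c_ke^{ik\cdot\theta}.
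\]
The coefficients are nonnegative, their sum is $1$, and $c_0\ge(2N+1)^{-m}$. For $h'\in\Pi$ and $\omega'\in\RR$, put $\omega(y)=\omega'+\varepsilon y/2$. Then
\[
 \int_{-1}^1(1-|y|)\,\Phi\bigl(\omega(y)h-\omega'h'\bigr)\,dy
 =\sum_kc_ke^{i\omega'k\cdot(h-h')}\Bigl(\frac{\sin(\varepsilon k\cdot h/4)}{\varepsilon k\cdot h/4}\Bigr)^2,
\]
where the quotient is read as $1$ if $k\cdot h=0$. The terms with $k\in\mathcal K$ are nonnegative, and one of them is $c_0$. The moduli of the other terms add up to at most $16/(\varepsilon R)^2=\frac49(2N+1)^{-m}$. So the integral exceeds $\frac12(2N+1)^{-m}$.

The weight $1-|y|$ has integral $1$. Hence there is an $\omega$ with $|\omega-\omega'|\le\varepsilon/2$ and
\[
 \Phi(\omega h-\omega'h')>\bigl(1-\varepsilon^2/(16\Gamma^2)\bigr)^N.
\]
Each factor of $\Phi$ then satisfies the same inequality. This means that $|e^{-i\omega h_j}-e^{-i\omega'h_j'}|<\varepsilon/(2\Gamma)$ for all $j$. Consequently
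\[
 \|\MM_{h'}(i\omega')-\MM_h(i\omega)\|_2<\varepsilon\le\varrho(h),
\]
and $\MM_{h'}(i\omega')$ is nonsingular.

Since $\Pi$ is convex and contains $h$, it follows that $\Pi\subseteq S$. As a nonempty polyhedron in $\RR_+^m$, it has a vertex. The nonzero coordinates of a vertex solve a nonsingular linear system of order at most $m$. This system has integer coefficients of modulus at most $N$ and right-hand sides of modulus at most $R$. By Cramer's rule the vertex lies in $[0,H]^m$.
\end{proof}

For fixed $m$ one can take $N=O\bigl((\Gamma/\varepsilon)^2\log(2\Gamma/\varepsilon)\bigr)$. Thus $\Gamma H$ is bounded by a polynomial in $\Gamma/\varepsilon$, independently of $n$. Every imaginary eigenvalue satisfies $|\omega|\le\|A_0\|_2+\Gamma$. So the choice
\[
 p_{max}=\bigl\lceil(\|A_0\|_2+\Gamma)H/2\pi\bigr\rceil+1
\]
in \eqref{eq:branches} covers all branches which enter the box, and the box meets every component of $S$ on which the stability radius reaches $\varepsilon$.

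\begin{rem}
Theorem~\ref{thm:box} shows that components far from the origin always have a small stability radius. The sensitivity of the distant islands in Theorem~\ref{thm:main} therefore cannot be avoided by a different construction.
\end{rem}

\section{Examples}

\begin{exmp}[The negative Pell equation]
Let $Q_1=u_1^2-bu_2^2+1$ with $b\in\NN$. Here $\nu=2$, $e_1=34$, $e_2=36$ and $N=72$. The only condition which depends on $b$ is \eqref{eq:C}, and it reads
\[
 \Bigl\|\frac{bX^{70}}{70}-\frac{X^{66}}{66}+\frac2{X^2}\Bigr\|\le\tau^9,\qquad X=\tau^{-4}.
\]
We find $d=288$ and $M=1771$. For $b=3$ the equation has no solution modulo $3$, so the stability region of the first DDE in Theorem~\ref{thm:main} is just a strip. For $b=61$ there is the solution $(29718,\,3805)$. The DDE, which has the same dimension, then has infinitely many islands of stability. They lie along the curve
\[
 h_1=2\pi\bigl(\delta\cot^2(h_2/2)\bigr)^{-1771}.
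\]
At any point of any island, rounding $X\res{X^{33}/66}$ and $X\res{X^{35}/70}$ to the nearest integers gives a solution of $u_1^2-61u_2^2=-1$.
\end{exmp}

\begin{exmp}[An unprovable instability]
By the theorem of Davis, Putnam, Robinson and Matiyasevich, one can write down a system $Q$ which, provably in ZFC, has an integer solution exactly when ZFC is inconsistent. Apply the last part of Theorem~\ref{thm:main} to it. If ZFC is consistent, the resulting DDE has rational matrices and is not exponentially stable for any pair of delays. By G\"odel's second incompleteness theorem, this fact cannot be proved in ZFC.
\end{exmp}

\section{Conclusions}

The critical delays of a linear DDE are described by an algebraic eigenvalue problem together with integer branch numbers. We have shown that, from two independent delays on, the cells between the branches can encode arbitrary Diophantine equations. In every sufficiently large fixed dimension it is undecidable whether stabilizing delays exist. It is also undecidable whether a DDE which is stable without delay has a second component of stability. The existence of stabilizing delays is decidable for rational matrices and commensurate delays with given ratios. When a stability radius is prescribed, the search can be confined to an explicit box.

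The dimension produced by our construction is very large, and we have not tried to reduce it. The DDEs are also degenerate, since the whole line $h_2=\pi$ is critical. Our results do not settle the decision problem in small dimensions or for generic matrices.

\begin{thebibliography}{99}

\bibitem{Baker}
A.~Baker, Transcendental Number Theory, Cambridge University Press, 1975.

\bibitem{BlondelTsitsiklis}
V.~D. Blondel, J.~N. Tsitsiklis, A survey of computational complexity results in systems and control, Automatica 36 (2000) 1249--1274.

\bibitem{BohrJessen}
H.~Bohr, B.~Jessen, One more proof of Kronecker's theorem, J. London Math. Soc. 7 (1932) 274--275.

\bibitem{ChenGuNett}
J.~Chen, G.~Gu, C.~N. Nett, A new method for computing delay margins for stability of linear delay systems, Systems Control Lett. 26 (1995) 107--117.

\bibitem{CookeGrossman}
K.~L. Cooke, Z.~Grossman, Discrete delay, distributed delay and stability switches, J. Math. Anal. Appl. 86 (1982) 592--627.

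\bibitem{GrafTownsend}
E.~Graf, A.~Townsend, A contour method for multiparameter eigenvalue problems, arXiv:2609.24943.

\bibitem{GuNiculescuChen}
K.~Gu, S.-I. Niculescu, J.~Chen, On stability crossing curves for general systems with two delays, J. Math. Anal. Appl. 311 (2005) 231--253.

\bibitem{HaleHuang}
J.~K. Hale, W.~Huang, Global geometry of the stable regions for two delay differential equations, J. Math. Anal. Appl. 178 (1993) 344--362.

\bibitem{HaleLunel}
J.~K. Hale, S.~M. Verduyn~Lunel, Introduction to Functional Differential Equations, Springer, 1993.

\bibitem{Jarlebring}
E.~Jarlebring, Critical delays and polynomial eigenvalue problems, J. Comput. Appl. Math. 224 (2009) 296--306; arXiv:0706.1634.

\bibitem{JarlebringHochstenbach}
E.~Jarlebring, M.~E. Hochstenbach, Polynomial two-parameter eigenvalue problems and matrix pencil methods for stability of delay-differential equations, Linear Algebra Appl. 431 (2009) 369--380.

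\bibitem{Korda}
M.~Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.

\bibitem{Laczkovich}
M.~Laczkovich, The removal of $\pi$ from some undecidable problems involving elementary functions, Proc. Amer. Math. Soc. 131 (2003) 2235--2240.

\bibitem{Matiyasevich}
Yu.~V. Matiyasevich, Hilbert's Tenth Problem, MIT Press, 1993.

\bibitem{MichielsNiculescu}
W.~Michiels, S.-I. Niculescu, Characterization of delay-independent stability and delay interference phenomena, SIAM J. Control Optim. 45 (2007) 2138--2155.

\bibitem{MichielsBook}
W.~Michiels, S.-I. Niculescu, Stability and Stabilization of Time-Delay Systems: An Eigenvalue-Based Approach, SIAM, 2007.

\bibitem{OlgacSipahi}
N.~Olgac, R.~Sipahi, An exact method for the stability analysis of time-delayed linear time-invariant (LTI) systems, IEEE Trans. Automat. Control 47 (2002) 793--797.

\bibitem{Richardson}
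D.~Richardson, Some undecidable problems involving elementary functions of a real variable, J. Symbolic Logic 33 (1968) 514--520.

\bibitem{Shevchenko}
I.~O. Shevchenko, J.~Liu, X.~Liu, Uniform stability of continuous-time switched linear systems is undecidable, arXiv:2612.44214.

\bibitem{SipahiOlgac}
R.~Sipahi, N.~Olgac, Complete stability robustness of third-order LTI multiple time-delay systems, Automatica 41 (2005) 1413--1422.

\bibitem{Tarski}
A.~Tarski, A Decision Method for Elementary Algebra and Geometry, 2nd ed., University of California Press, 1951.

\bibitem{TokerOzbay}
O.~Toker, H.~\"Ozbay, Complexity issues in robust stability of linear delay-differential systems, Math. Control Signals Systems 9 (1996) 386--400.

\bibitem{Yanchuk}
S.~Yanchuk, M.~Wolfrum, T.~Pereira, D.~Turaev, Absolute stability and absolute hyperbolicity in systems with discrete time-delays, J. Differential Equations 318 (2022) 323--343; arXiv:2103.11670.

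\end{thebibliography}

\end{document}
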